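\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tP}{\tilde P}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\tH}{\tilde H}
\newcommand{\tI}{\tilde I}
\newcommand{\CN}{\mathcal N_{\mathbb C}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Common Randomness Generation over\\ Two-Way Slow Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals observe a finite correlated memoryless source and generate common randomness (CR) by interacting over a full-duplex pair of multiple-antenna slow fading links with independent Gaussian noise. The two gains have an arbitrary joint distribution, and neither terminal is told their values. We determine the outage CR capacity for every outage level. The formula is expressed through the interactive key function of the source, which is a supremum over the number of rounds of single-letter expressions. A binary example shows that this supremum cannot be truncated. Removing the return link recovers the one-way theorem of Ezzine, Wiese, Deppe and Boche. We also prove an exponential strong converse for uniform CR. Its threshold is the two-way capacity if each terminal has one transmit antenna, and also, for all but countably many outage levels, if both gains are almost surely nonzero.
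\end{abstract}

\begin{IEEEkeywords}
Common randomness, slow fading, interactive communication, outage capacity, strong converse.
\end{IEEEkeywords}

\section{Introduction}
Two terminals have common randomness (CR) if they can compute random variables that agree with high probability. CR is the raw material of secret key agreement \cite{Maurer}, and it raises the rates that are possible in identification via channels \cite{AD,AC}.

Ahlswede and Csisz\'ar \cite{AC} determined how much CR can be generated from a correlated source with one-way communication. Ezzine, Wiese, Deppe and Boche \cite{source} let the communication pass through a single-antenna slow fading channel. They proved that the CR capacity at outage level $\eta$ is
\begin{equation}\label{eq:old}
\max\{I(U;X):\ U-X-Y,\ I(U;X)-I(U;Y)\le C_\eta\},
\end{equation}
where $C_\eta$ is the outage capacity of the channel. The same authors went on to multiple antennas with state information at the receiver \cite{MIMO1,MIMO2} and to arbitrary point-to-point channels \cite{UCR}. In all these models only one terminal transmits.

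Two-way communication has been studied in two separate settings. For a correlated source and \emph{noiseless} links, two messages were treated in \cite{AC} and many rounds in \cite{Tyagi,LCV,GJ}; see also \cite{STW}. For a pair of \emph{noisy} discrete memoryless links without a correlated source, the CR capacity was found by Venkatesan and Anantharam \cite{VA}. Both settings are reviewed in the recent survey \cite{survey}. We know of no capacity theorem for a correlated source together with interaction over slow fading links.

A return link changes the problem in three ways. The terminals can discuss the source over many rounds, although neither of them sees the whole noisy transcript. The noise at both receivers can become part of the CR. Finally, the terminals can learn the state and adapt to it, but only through links that may themselves be arbitrarily weak.

Our main contribution is the $\eta$-outage CR capacity of the two-way model, for a finite source, full-duplex links with independent Gaussian noise, any numbers of antennas, any joint state distribution and every $\eta\in[0,1)$. No state information is assumed, and each channel input may depend on everything its sender has observed. Formula \eqref{eq:old} is a special case. We further prove an exponential strong converse for uniform CR, with an exponent that does not depend on the state, and give conditions under which its threshold is the outage capacity. Unlike \eqref{eq:old}, our formula contains a supremum over the number of auxiliary variables, and we show that no finite number suffices in general.

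\textit{Paper outline:} Section \ref{sec2} gives the model and states the three theorems. They are proved in Sections \ref{sec3}, \ref{sec4} and \ref{sec5}. Section \ref{sec6} concludes.

\textit{Notation:} Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, $U-X-Y$ is a Markov chain, and $a^+=\max\{a,0\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $^*$ for the conjugate transpose, $\mathbf I$ for the identity matrix and $\preceq$ for the positive semidefinite order. Total variation distance takes values in $[0,1]$. For a nonnegative random variable $W$ and $0\le\eta<1$, put
\[
q_\eta(W)=\max\{w:\ \PP[W\ge w]\ge1-\eta\}.
\]

\section{System Model, Definitions and Main Results}\label{sec2}
\subsection{System Model}
Let $P_{XY}$ be a distribution on finite alphabets of size at most $d$. The pairs $(X_i,Y_i)$ are i.i.d.\ with law $P_{XY}$. Terminal $A$ observes $X^n$ and Terminal $B$ observes $Y^n$. Link $1$ leads from $A$ to $B$, and link $2$ from $B$ to $A$. Link $k$ has $M_k\ge1$ transmit and $N_k$ receive antennas, and its outputs are
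\[
Z_{k,i}=G_kT_{k,i}+\xi_{k,i},\qquad i=1,\dots,n .
\]
The noise vectors have law $\CN(0,\mathbf I)$; other noise variances can be absorbed in the gains $G_k\in\mathbb C^{N_k\times M_k}$. The state $G=(G_1,G_2)$ has an arbitrary law, and only this law is known to the terminals. The state, the source and all noise vectors are mutually independent.

We assume $N_1\ge1$ and allow $N_2=0$. In that case there is no return link, $Z_{2,i}$ is empty and $\|G_2\|=0$. We write $M=\max\{M_1,M_2\}$.

A protocol of block-length $n$ consists of the following measurable maps.
\begin{enumerate}
\item Encoders $T_{1,i}=f_{1,i}(X^n,Z_2^{i-1})$ and $T_{2,i}=f_{2,i}(Y^n,Z_1^{i-1})$. For a fixed $P>0$, they satisfy $\sum_{i=1}^n\|T_{k,i}\|^2\le nP$ for $k=1,2$ and all values of their arguments.
\item Outputs $K=\Phi(X^n,Z_2^n)$ and $L=\Psi(Y^n,Z_1^n)$ in a finite set $\mathcal K$.
\end{enumerate}
The terminals have no other randomness. We write $\PP_g$, $\EE_g$ and $H_g$ for probability, expectation and entropy when the state is $g$.

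\subsection{Rates and Capacities}
\begin{definition}\label{def:rate}
Let $0\le\eta<1$. A number $H$ is an achievable $\eta$-outage CR rate if there is a constant $c$ with the following property. For all $\alpha,\delta>0$ and all large $n$, there are a protocol with $|\mathcal K|\le e^{cn}$ and a set of states of probability at least $1-\eta$ on which
\begin{equation}\label{eq:good}
\PP_g[K\ne L]\le\alpha\qquad\text{and}\qquad H_g(K)>n(H-\delta).
\end{equation}
The supremum of these rates is the $\eta$-outage CR capacity $C_{\eta,CR}$.
\end{definition}
For $N_2=0$ the law of $K$ does not depend on $g$, and this is the criterion of \cite{source}. To measure uniformity, let $\Delta_g$ be the total variation distance between the law of $(K,L)$ under $\PP_g$ and the law of $(K^\circ,K^\circ)$, where $K^\circ$ is uniform on $\mathcal K$.

\begin{definition}
An $r$-round scheme is a tuple $\Pi=(U_1,\dots,U_r)$ with $U_j-(X,U^{j-1})-Y$ for odd $j$ and $U_j-(Y,U^{j-1})-X$ for even $j$. For $R_1,R_2\ge0$, let
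\[
S_r(R_1,R_2)=\max\{I(X;Y)-I(X;Y|\Pi):\ I(\Pi;X|Y)\le R_1,\ I(\Pi;Y|X)\le R_2\},
\]
where the maximum is over $r$-round schemes in which each $U_j$ takes at most $d+3$ values. Put
\[
S=\sup_rS_r,\qquad \Gamma(R_1,R_2)=R_1+R_2+S(R_1,R_2).
\]
\end{definition}
The function $S$ is known as the secret key rate under noiseless interactive discussion at rates $R_1,R_2$ \cite{LCV}.

Let $\mathcal Q_k$ be the set of positive semidefinite $M_k\times M_k$ matrices of trace at most $P$. Define
\[
C(g_k,Q)=\log\det(\mathbf I+g_kQg_k^*),\qquad C(g_k)=\max_{Q\in\mathcal Q_k}C(g_k,Q).
\]
Both are zero if $N_k=0$. Given $\tau>0$, $Q_1\in\mathcal Q_1$ and $Q_2\in\mathcal Q_2$, put
\[
\rho_1(g)=\begin{cases}C(g_1,Q_1),&\|g_2\|\le\tau,\\ C(g_1),&\|g_2\|>\tau,\end{cases}
\qquad
\rho_2(g)=\begin{cases}C(g_2,Q_2),&\|g_1\|\le\tau,\\ C(g_2),&\|g_1\|>\tau.\end{cases}
\]
Thus a terminal adapts its covariance to the state unless its incoming link is too weak, in which case it uses a covariance fixed in advance.

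\subsection{Main Results}
\begin{theorem}\label{thm:cap}
For every $\eta\in[0,1)$, let
\[
C^\star=\sup_{\tau>0,\ Q_1\in\mathcal Q_1,\ Q_2\in\mathcal Q_2}q_\eta\Big(\Gamma\big(\rho_1(G),\rho_2(G)\big)\Big).
\]
Then $C_{\eta,CR}=C^\star$ if $N_2\ge1$, and $C_{\eta,CR}=\min\{H(X),C^\star\}$ if $N_2=0$. Moreover, for every $H<C_{\eta,CR}$ there are protocols with $\log|\mathcal K|\ge nH$ for large $n$ such that $\Delta_g\to0$ uniformly on a set of states of probability at least $1-\eta$.
\end{theorem}

\begin{remark}\label{rem:siso}
If $M_1=M_2=1$, then $Q_1=Q_2=P$ is optimal, $\tau$ plays no role, and
\[
C^\star=q_\eta\Big(\Gamma\big(\log(1+P\|G_1\|^2),\ \log(1+P\|G_2\|^2)\big)\Big).
\]
Let $C_\eta=q_\eta(\log(1+P\|G_1\|^2))$, and note that $q_\eta$ commutes with continuous nondecreasing functions. For $N_2=0$, Lemma \ref{lem:S} below turns Theorem \ref{thm:cap} into \eqref{eq:old}. For reciprocal links, that is, $N_2\ge1$ and $\|G_1\|=\|G_2\|$, it gives
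\[
C_{\eta,CR}=2C_\eta+S(C_\eta,C_\eta).
\]
This equals $2C_\eta+I(X;Y)$ as soon as $C_\eta\ge\min\{H(X|Y),H(Y|X)\}$, whereas \eqref{eq:old} never exceeds $H(X)$.
\end{remark}

\begin{theorem}\label{thm:strong}
For every $\delta>0$ there is $\kappa>0$, depending only on $\delta$, $P_{XY}$ and the numbers of antennas, such that for every $n$, every protocol and every state $g$,
\[
\log|\mathcal K|\ge n\big(\Gamma(C(g_1),C(g_2))+\delta\big)\quad\Longrightarrow\quad\Delta_g\ge1-2e^{-n\kappa}.
\]
In particular, let $\bar C=q_\eta(\Gamma(C(G_1),C(G_2)))$. If $\log|\mathcal K|\ge n(\bar C+2\delta)$, then $\PP[\Delta_G\ge1-2e^{-n\kappa}]>\eta$. For $N_2\ge1$ we have $\bar C=C_{\eta,CR}$ in each of the following cases:
\begin{enumerate}
\item $M_1=M_2=1$, for every $\eta$;
\item $G_1\ne0$ and $G_2\ne0$ almost surely, for all but countably many $\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}
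One cannot replace $C^\star$ by $\bar C$ in Theorem \ref{thm:cap}, even for almost surely nonzero gains. Let $\eta=0$, let $G_1$ be uniform on the row vectors $(1,0)$ and $(0,1)$, and let $G_2\sim\CN(0,1)$ be independent of $G_1$. Then $C^\star=\Gamma(\log(1+P/2),0)$, while $\bar C=\Gamma(\log(1+P),0)$.
\end{remark}

\begin{theorem}\label{thm:rounds}
Let $(X,Y)$ be uniform on $\{(0,0),(0,1),(1,0)\}$. Then, for every $r$,
\[
S_r(\tfrac16,\tfrac16)<S(\tfrac16,\tfrac16)=I(X;Y).
\]
Hence, for reciprocal single-antenna links with $C_\eta=\frac16$, the capacity is $\frac13+\log3-\frac43\log2$, and replacing $S$ by any $S_r$ gives a smaller value.
\end{theorem}

\section{Proof of Theorem \ref{thm:cap}}\label{sec3}
From now on, $\omega(\kappa)$ is a nonnegative quantity that depends only on $\kappa$, $P_{XY}$ and the numbers of antennas. It vanishes at $\kappa=0$, tends to zero with $\kappa$, and may change from line to line. Since $g_kQg_k^*$ has rank at most $M$, we have for $a\ge1$
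\begin{equation}\label{eq:scale}
Q\preceq aQ'\quad\Longrightarrow\quad C(g_k,Q)\le C(g_k,Q')+M\log a\quad\text{for all }g_k .
\end{equation}

\subsection{Properties of $S$}
Call $\big(H(X|Y,\Pi),H(Y|X,\Pi),I(X;Y|\Pi)\big)$ the \emph{profile} of a law of $(X,Y,\Pi)$, where $\Pi$ may take values in any standard Borel space. The profile is the expectation of a fixed continuous function of the posterior $P_{XY|\Pi}$. If two laws are at $L^1$ distance $\nu$, their posteriors are at expected $L^1$ distance at most $2\nu$. Pinsker's inequality therefore shows that
\begin{equation}\label{eq:cont}
\text{two laws with relative entropy at most $\kappa$ have profiles within $\omega(\kappa)$ of each other.}
\end{equation}

\begin{lemma}\label{lem:S}
(a) Every $r$-round scheme with standard Borel alphabets has the same profile as one whose messages take at most $d+3$ values.

(b) $S$ is nondecreasing, concave and uniformly continuous on $[0,\infty)^2$. Also $S(R,0)=S_1(R,0)$, and likewise $S(0,R)$ is attained by a single message of $B$.

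(c) $\min\{H(X),\Gamma(R,0)\}=\max\{I(U;X):U-X-Y,\ I(U;X)-I(U;Y)\le R\}$.
\end{lemma}
\begin{proof}
(a) We use induction on $r$, for all source laws and either first speaker. Suppose that $A$ speaks first. Given $U_1=u$, the remaining messages form a scheme for the source $P_{X|U_1=u}P_{Y|X}$. Its profile $t(u)$ is attained with small alphabets by the induction hypothesis. The bounded vector $(P_{X|U_1=u},t(u))$ lies in an affine space of dimension at most $d+2$. By Carath\'eodory's theorem, its mean is a convex combination of at most $d+3$ of its values. This combination defines the new $U_1$.

(b) Monotonicity is clear. Concavity follows from (a) by including a time-sharing variable in $U_1$. For a pair $R=(R_1,R_2)$ and $0<t<1$, concavity and $S\ge0$ give $S((1-t)R)\ge(1-t)S(R)$ and $S((1+t)R)\le(1+t)S(R)$. So $S$ is lower semicontinuous everywhere and continuous off the axes.

Now let $\Pi$ satisfy $I(\Pi;X|Y)\le R_1+t$ and $I(\Pi;Y|X)\le t$. The law $P_{XY}P_{\Pi|X}$ is a one-round scheme, and $D(P_{XY\Pi}\|P_{XY}P_{\Pi|X})\le t$. By \eqref{eq:cont} and (a),
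\[
S(R_1+t,t)\le S_1(R_1+\omega(t),0)+\omega(t).
\]
By compactness, the right-hand side tends to $S_1(R_1,0)\le S(R_1,0)$ as $t\to0$. This proves continuity on this axis and $S(R_1,0)=S_1(R_1,0)$. The other axis is symmetric, because a constant $U_1$ lets $B$ speak first. Continuity is uniform because $S$ depends on $R_k$ only through $\min\{R_k,\log d\}$.

(c) If $U-X-Y$, then $I(U;X)=I(U;X|Y)+I(U;Y)$ and $I(U;Y)=I(X;Y)-I(X;Y|U)$. This gives ``$\ge$''. For ``$\le$'', take $U=X$ if $R\ge H(X|Y)$. Otherwise take a $U$ attaining $S_1(R,0)$ and append the output of an erasure channel with input $X$, with the erasure probability chosen so that $I(U;X|Y)=R$. Then $I(U;X)\ge R+S(R,0)$.
\end{proof}

\subsection{Converse Proof}
We prove a bound for a fixed state that survives conditioning on an event, so that it also yields Theorem \ref{thm:strong}. Conditioning, and paying for the broken Markov chains with relative entropy, is the method of Tyagi and Watanabe \cite{TW}, who applied it to noiseless interaction. The next lemma is a single-letterization of their kind, with the auxiliary variable of Kaspi \cite{Kaspi}. Its error must not depend on $r$, since we will take $r=2n+1$. A tilde marks quantities computed under $\tP$.

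\begin{lemma}\label{lem:single}
Let $\tP$ be a law of $(X^n,Y^n,\Pi)$, where $\Pi=(U_1,\dots,U_r)$ has standard Borel alphabets. Suppose that
\begin{equation}\label{eq:defect}
D(\tP_{X^nY^n}\|P_{XY}^n)+\sum_{j\text{ odd}}\tI(U_j;Y^n|X^n,U^{j-1})+\sum_{j\text{ even}}\tI(U_j;X^n|Y^n,U^{j-1})\le n\kappa .
\end{equation}
Then there is an $r$-round scheme $\Pi^\circ$ for $P_{XY}$ with
\begin{align*}
I(\Pi^\circ;X|Y)&\le\tfrac1n\tI(\Pi;X^n|Y^n)+\omega(\kappa),\\
I(\Pi^\circ;Y|X)&\le\tfrac1n\tI(\Pi;Y^n|X^n)+\omega(\kappa),\\
I(X;Y|\Pi^\circ)&\le\tfrac1n\tI(X^n;Y^n|\Pi)+\omega(\kappa).
\end{align*}
\end{lemma}
\begin{proof}
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and let $V=(J,X^{J-1},Y_{J+1}^n)$. For $0\le j\le r$, put
\begin{align*}
\phi_j&=n\tH(Y_J|X_J,V,U^j)-\tH(Y^n|X^n,U^j),\\
\psi_j&=n\tH(X_J|Y_J,V,U^j)-\tH(X^n|Y^n,U^j).
\end{align*}
Both are nonnegative, by the chain rule and because conditioning does not increase entropy. The telescoping identity (cf.\ \cite[Lemma 17.12]{CK})
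\begin{align*}
\tH(Y^n|U^j)-\tH(X^n|U^j)&=\sum_{i=1}^n\big[\tH(X^{i-1},Y_i^n|U^j)-\tH(X^i,Y_{i+1}^n|U^j)\big]\\
&=n\big[\tH(Y_J|V,U^j)-\tH(X_J|V,U^j)\big]
\end{align*}
shows that $\phi_j=\psi_j$.

Define the law
\[
P^\circ=P_{XY}\,\tP_{V|X_J}\prod_{j\text{ odd}}\tP_{U_j|X_JVU^{j-1}}\prod_{j\text{ even}}\tP_{U_j|Y_JVU^{j-1}} .
\]
It is an $r$-round scheme $\Pi^\circ$ with first message $(V,U_1)$. By the chain rule,
\begin{equation}\label{eq:chain}
D(\tP_{X_JY_JV\Pi}\|P^\circ)=D(\tP_{X_JY_J}\|P_{XY})+\tI(V;Y_J|X_J)+\sum_{j=1}^ra_j,
\end{equation}
where $a_j=\tI(U_j;Y_J|X_J,V,U^{j-1})$ for odd $j$, and $X$ and $Y$ are exchanged for even $j$. For odd $j$,
\[
na_j=\phi_{j-1}-\phi_j+\tI(U_j;Y^n|X^n,U^{j-1}).
\]
The corresponding identity for even $j$ has $\psi$ in place of $\phi$. Since $\phi_j=\psi_j$, the differences sum to $\phi_0-\phi_r\le\phi_0$. Expanding the entropies gives
\[
nD(\tP_{X_JY_J}\|P_{XY})+n\tI(V;Y_J|X_J)+\phi_0
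=D(\tP_{X^nY^n}\|P_{XY}^n)-\big[n\tH(X_J)-\tH(X^n)\big],
\]
and the bracket is nonnegative. Hence \eqref{eq:chain} is at most $\kappa$ by \eqref{eq:defect}. By \eqref{eq:cont}, the profile of $\Pi^\circ$ is within $\omega(\kappa)$ of that of $(X_J,Y_J,(V,\Pi))$ under $\tP$.

As $\psi_r\ge0$, this gives $H(X|Y,\Pi^\circ)\ge\frac1n\tH(X^n|Y^n,\Pi)-\omega(\kappa)$. Furthermore, \eqref{eq:defect} and $D(\tP_{X_JY_J}\|P_{XY})\le\kappa$ imply
\[
\tfrac1n\tH(X^n|Y^n)\ge-\tE\log P_{X|Y}(X_J|Y_J)-\kappa\ge H(X|Y)-\omega(\kappa).
\]
These two bounds give the first assertion, and the second is symmetric. The third follows from
\[
\tI(X^n;Y^n|\Pi)=\sum_{i=1}^n\tI(X_i;Y^n|X^{i-1},\Pi)\ge n\tI(X_J;Y_J|V,\Pi).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:state}
Fix a protocol, a state $g$ and an event $\mathcal E$ with $\PP_g[\mathcal E]\ge e^{-n\kappa}$. Let $\tP=\PP_g[\,\cdot\,|\mathcal E]$ and $\tilde Q_k=\frac1n\sum_i\tE[T_{k,i}T_{k,i}^*]\in\mathcal Q_k$. With $c_k=C(g_k,\tilde Q_k)$,
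\[
\tfrac1n\tH(K)\le\Gamma\big(c_1+\tfrac1n\tH(K|L)+\omega(\kappa),\ c_2+\omega(\kappa)\big).
\]
\end{lemma}
\begin{proof}
Let $Z=(Z_1^n,Z_2^n)$. Under $\PP_g$, its density given $(X^n,Y^n)$ is $p_1p_2$, where $p_k$ is the product over $i$ of the $\CN(g_kT_{k,i},\mathbf I)$ densities at $Z_{k,i}$. The factor $p_1$ depends only on $(X^n,Z)$, and $p_2$ only on $(Y^n,Z)$. Let $\Theta_k=\mathbf I+g_k\tilde Q_kg_k^*$, let $\bar p_k$ be the i.i.d.\ $\CN(0,\Theta_k)$ density at $Z_k^n$, and put $\iota_k=\log(p_k/\bar p_k)$. We first show that
\begin{equation}\label{eq:iota}
\tE\,\iota_k\le n(c_k+\omega(\kappa)).
\end{equation}
Drop the index $k$, and let $\Lambda=\mathbf I-\Theta^{-1}$ and $v_i=\Theta^{-1}gT_i$. Then $0\preceq\Lambda\preceq\mathbf I$ and
\[
\sum_i\tE\|v_i\|^2\le\sum_i\tE[(gT_i)^*\Theta^{-1}gT_i]=n\tr\Lambda\le nN .
\]
Expanding $\iota=n\log\det\Theta+\sum_i(Z_i^*\Theta^{-1}Z_i-\|\xi_i\|^2)$ yields $\tE\,\iota=n\log\det\Theta+\tE F_1+\tE F_2$, where
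\[
F_1=2\,\mathrm{Re}\sum_iv_i^*\xi_i,\qquad F_2=\sum_i(\tr\Lambda-\xi_i^*\Lambda\xi_i).
\]
Under $\PP_g$, the vector $v_i$ is determined by the source and the earlier noise. So for $\lambda>0$,
\[
\EE_g\exp\Big(\lambda F_1-\lambda^2\sum_i\|v_i\|^2\Big)=1,\qquad
\EE_g\exp(\lambda F_2)\le\exp\big(n\lambda^2N(N+1)/2\big).
\]
The second bound uses $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\EE\|\xi_i\|^4=N(N+1)$. Since $\tP\le e^{n\kappa}\PP_g$, Jensen's inequality gives $\tE F\le n\kappa+\log\EE_ge^F$. Hence
\[
\tE F_1+\tE F_2\le n\big(2\kappa/\lambda+\lambda N(N+3)/2\big).
\]
Taking $\lambda=\sqrt\kappa$, or $\lambda\to0$ if $\kappa=0$, proves \eqref{eq:iota}.

A mutual information is bounded by the relative entropy to any reference law under which the corresponding independence holds. Note that $D(\tP\|\PP_g)\le n\kappa$. The product $\bar p_1p_2$ is a conditional density of $Z$ given $Y^n$, and $p_1\bar p_2$ is one given $X^n$. Therefore
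\begin{equation}\label{eq:costs}
\tI(Z;X^n|Y^n)\le n\kappa+\tE\,\iota_1,\qquad \tI(Z;Y^n|X^n)\le n\kappa+\tE\,\iota_2 .
\end{equation}
Let $O_A=(X^n,Z_2^n)$ and $O_B=(Y^n,Z_1^n)$. The reference law $(P_X^n\bar p_2)\times(P_Y^n\bar p_1)$ gives, with $J$ as before,
\begin{align}
\tI(O_A;O_B)&\le n\kappa+n\tE\log\frac{P_{XY}(X_J,Y_J)}{P_X(X_J)P_Y(Y_J)}+\tE\,\iota_1+\tE\,\iota_2\nonumber\\
&\le n\big(I(X;Y)+c_1+c_2+\omega(\kappa)\big).\label{eq:views}
\end{align}
Here we used $D(\tP_{X_JY_J}\|P_{XY})\le\kappa$. On the other hand, $K$ is a function of $O_A$ and $L$ is a function of $O_B$. Hence
\begin{equation}\label{eq:split}
\tI(O_A;O_B)=\tI(K;O_B)+\tI(O_A;O_B|K)\ge\tH(K)-\tH(K|L)+\tI(X^n;Y^n|Z,K).
\end{equation}

Now take $\Pi=(Z_{1,1},Z_{2,1},\dots,Z_{1,n},Z_{2,n},K)$. Under $\PP_g$ this is a $(2n+1)$-round scheme for $P_{XY}^n$. Thus each term in \eqref{eq:defect} is at most the corresponding term in the chain rule for $D(\tP\|\PP_g)$, and Lemma \ref{lem:single} applies. Appending $K$ to $Z$ increases the first mutual information in \eqref{eq:costs} by at most $\tH(K|L)$ and leaves the second unchanged. By Lemmas \ref{lem:S}(a) and \ref{lem:single},
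\[
I(X;Y)-\tfrac1n\tI(X^n;Y^n|Z,K)\le S\big(c_1+\tfrac1n\tH(K|L)+\omega(\kappa),\ c_2+\omega(\kappa)\big)+\omega(\kappa).
\]
Combining this with \eqref{eq:views} and \eqref{eq:split} proves the lemma.
\end{proof}

Let $H$ be achievable, fix $\alpha,\beta,\delta>0$, and take a protocol as in Definition \ref{def:rate}. Put $Q_k(g)=\frac1n\sum_i\EE_g[T_{k,i}T_{k,i}^*]$. Lemma \ref{lem:state} with $\kappa=0$ and Fano's inequality show that every state satisfying \eqref{eq:good} has
\begin{equation}\label{eq:weak}
H-\delta\le\Gamma\big(C(g_1,Q_1(g))+\alpha c+\tfrac1n,\ C(g_2,Q_2(g))\big).
\end{equation}

It remains to show that a terminal cannot adapt when its incoming link is very weak. In state $(g_1,0)$ the law of $O_A$ does not depend on $g_1$, so $Q_1(g_1,0)$ is a fixed matrix $Q_1^0$. By the chain rule,
\[
D(\PP_g\|\PP_{(g_1,0)})=\sum_i\EE_g\|g_2T_{2,i}\|^2\le nP\|g_2\|^2 .
\]
The matrix $\frac1n\sum_iT_{1,i}T_{1,i}^*$ is a function of $O_A$ and lies between $0$ and $P\mathbf I$. Pinsker's inequality gives
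\[
Q_1(g)\preceq Q_1^0+P\sqrt{nP/2}\,\|g_2\|\,\mathbf I .
\]
Define $Q_2^0$ symmetrically, and set
\[
\tau=\frac{\beta}{M\sqrt{nP}},\qquad Q_k=\frac{Q_k^0+\beta(P/M)\mathbf I}{1+\beta}\in\mathcal Q_k .
\]
Then $Q_1(g)\preceq(1+\beta)Q_1$ whenever $\|g_2\|\le\tau$, and symmetrically for link $2$. By \eqref{eq:scale}, $C(g_k,Q_k(g))\le\rho_k(g)+M\beta$ for all $g$ and both $k$.

Let $\varepsilon=M\beta+\alpha c+1/n$. By \eqref{eq:weak} and the uniform continuity of $\Gamma$, we have $\Gamma(\rho_1(G),\rho_2(G))\ge H-\delta-\omega(\varepsilon)$ with probability at least $1-\eta$. So $H-\delta-\omega(\varepsilon)\le C^\star$. Since $\delta$ and $\varepsilon$ can be made arbitrarily small, $H\le C^\star$. If $N_2=0$, then $K$ is a function of $X^n$, so also $H\le H(X)$. This proves the converse.

\subsection{Direct Proof}
We need a protocol for noiseless links and a channel code that works without knowledge of the gain. The first is essentially known \cite{AC,LCV,GJ}. We derive the form we need from the following channel simulation theorem \cite{LD,YGA}.

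\emph{Let $U-X-Y$ have finite alphabets and let $\varepsilon>0$. Suppose that the terminals hold $X^m$ and $Y^m$ and share randomness independent of them. One message from $A$, from a set of size at most $e^{m(I(U;X|Y)+\varepsilon)}$, lets them output $\hat U_A^m$ and $\hat U_B^m$ such that the total variation distance between $(X^m,Y^m,\hat U_A^m,\hat U_B^m)$ and $m$ independent copies of $(X,Y,U,U)$ tends to zero.}

\begin{lemma}\label{lem:noiseless}
Let $R_1,R_2\ge0$ and $0<H<\Gamma(R_1,R_2)$. For some $r$ and all large $m$, there is a noiseless $r$-round protocol on $m$ source samples, using private randomness, with the following properties. The message sets are fixed, and the product of their sizes in direction $k$ is at most $e^{mR_k}$. The outputs lie in a set of size $\lceil e^{mH}\rceil$, and their total variation distance from an identical uniform pair tends to zero. If $R_2=0$ and $H<H(X)$, no private randomness is needed.
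\end{lemma}
\begin{proof}
First suppose $(R_1,R_2)\ne(0,0)$. By Lemma \ref{lem:S}(b) there is a scheme $\Pi$ with finite alphabets and
\[
R_1+R_2+I(X;Y)-I(X;Y|\Pi)>H
\]
whose costs $I_1=I(\Pi;X|Y)$ and $I_2=I(\Pi;Y|X)$ satisfy $I_k<R_k$ if $R_k>0$, and which has no message in direction $k$ if $R_k=0$. Let $r\ge2$ bound its number of rounds.

Simulate the rounds in turn, each time regarding the earlier $U_j$ as part of both sources. The errors add, and the rate in a direction that is used is at most $I_k+r\varepsilon$. Let $\mathcal E$ be the event that both terminals obtain the same sequence $\pi^m$ and that
\[
P_{XY}^m(X^m,Y^m)\le e^{-m(I(\Pi;X,Y)-\varepsilon)}P^m_{XY|\Pi}(X^m,Y^m|\pi^m).
\]
By the law of large numbers, $\PP[\mathcal E]\to1$. Fix all randomness used in the simulation at a value for which $\PP[\mathcal E]$ is at least its average. Summing the last display over the source sequences shows that each $\pi^m$ occurs together with $\mathcal E$ with probability at most $e^{-m(I(\Pi;X,Y)-\varepsilon)}$.

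In each direction with $R_k>0$, use the remaining rate $R_k-I_k-r\varepsilon$ to send a private uniform random number. Since
\[
I(\Pi;X,Y)=I_1+I_2+I(X;Y)-I(X;Y|\Pi),
\]
for small $\varepsilon$ and large $m$ each value of the string formed by $\pi^m$ and these numbers occurs together with $\mathcal E$ with probability at most $e^{-m(H+\varepsilon)}$. By the leftover hash lemma \cite{HILL}, a variable whose probabilities are at most $p$ has a function onto $\ell$ values that is within $\sqrt{\ell p}$ of uniform. Both terminals apply such a function, chosen for the law of the string given $\mathcal E$ and $\ell=\lceil e^{mH}\rceil$.

If $R_1=R_2=0$, let $U$ attain $S_1(0,0)=\Gamma(0,0)$. Then $P_{U|X=x}=P_{U|Y=y}$ whenever $P_{XY}(x,y)>0$. So $W=P_{U|X}(\cdot|X)$ is a function of $X$ and also of $Y$, with $H(W)\ge I(U;Y)>H$. The terminals hash $W^m$ as above, without communication or private randomness.

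Finally, let $R_1>0=R_2$ and $H<H(X)$. Lemma \ref{lem:S}(b) and (c) give $U-X-Y$ with $I(U;X)>H$ and $I(U;X|Y)<R_1$. We take $\Pi=U$ and omit the random numbers.
\end{proof}

For a bounded set of gains, the next lemma is the compound channel theorem of Root and Varaiya \cite{RV}; see also \cite{MIMO2}. We need it for unbounded sets and without state information.

\begin{lemma}\label{lem:code}
Consider a link with $N_k\ge1$, and let $Q\in\mathcal Q_k$ and $0<R'<R$. For large $m$ there is a code of length $m$ with at least $e^{mR'}$ codewords of energy at most $mP$, whose maximal error probability tends to zero uniformly on $\{g_k:C(g_k,Q)\ge R\}$. The decoder does not depend on $g_k$.
\end{lemma}
\begin{proof}
Write $g$ for $g_k$ and put $\varepsilon=(R-R')/4$. Let $Q'=(1-2\beta)Q+\beta(P/M)\mathbf I$, so that $\tr Q'<P$. By \eqref{eq:scale}, we can choose $\beta>0$ with $C(g,Q')\ge C(g,Q)-\varepsilon$ for all $g$. Define $s>0$ by $\log(1+\beta Ps^2/M)=R$. The compact set
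\[
\mathcal G=\{g:\ \|g\|\le3s,\ C(g,Q')\ge R-\varepsilon\}
\]
contains every $g$ with $s\le\|g\|\le3s$.

We first construct a code for $\mathcal G$. Take a $1/m$-net in $\mathcal G$ of size polynomial in $m$. Draw $2\lceil e^{m(R-3\varepsilon)}\rceil$ codewords with i.i.d.\ $\CN(0,Q')$ letters. Let $\iota_g$ be the $m$-letter information density for this input law and gain $g$. The decoder looks for a unique codeword with $\iota_g>m(R-2\varepsilon)$ for some net point $g$.

By Markov's inequality, a wrong codeword passes each test with probability at most $e^{-m(R-2\varepsilon)}$. If the gain is the net point $g$, then for the true codeword $\iota_g-mC(g,Q')$ is the difference of the squared norms of two standard Gaussian vectors in $\mathbb C^{mN_k}$. So this codeword fails with exponentially small probability, uniformly in $g$.

For each message, add its error probabilities at all net points and the indicator that its energy exceeds $mP$. The expectation of this sum tends to zero. Fix a codebook for which the average of the sum over the messages is at most its expectation, and keep the better half of the messages. Moving the gain by at most $1/m$ changes the output law of a retained codeword by relative entropy at most $P/m$. Thus the maximal error tends to zero uniformly on $\mathcal G$.

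For general $g$, precede the codeword by one silent slot and by pilots, which repeat each standard basis vector, scaled by $\sqrt P$, for $\lceil\sqrt m\rceil$ slots. Averaging gives an estimate $\hat g$. The law of $\hat g-g$ does not depend on $g$, and $\hat g-g\to0$ in probability. The receiver multiplies its later outputs by $\lambda=\min\{1,2s/\|\hat g\|\}$ and adds independent $\CN(0,(1-\lambda^2)\mathbf I)$ noise. It generates this noise as a measurable function of the output in the silent slot.

The effective gain is now $\lambda g$. Suppose that $C(g,Q)\ge R$ and $\|\hat g-g\|\le s$. Then either $\lambda=1$ and $g\in\mathcal G$, or $s\le\|\lambda g\|\le3s$. In both cases $\lambda g\in\mathcal G$. The $O(\sqrt m)$ extra slots are absorbed by the gap between $R-3\varepsilon$ and $R'$.
\end{proof}

We now construct the protocol, first for $N_2\ge1$. Fix $\tau,Q_1,Q_2$ and put
\[
H^\star=q_\eta\big(\Gamma(\rho_1(G),\rho_2(G))\big),\qquad\Omega=\{g:\Gamma(\rho_1(g),\rho_2(g))\ge H^\star\}.
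\]
Then $\PP[G\in\Omega]\ge1-\eta$. The outage constraint may have no slack, so we will serve all of $\Omega$, including states in which one link is arbitrarily weak.

Let $0<H<H^\star$. If $H<\Gamma(0,0)$, Lemma \ref{lem:noiseless} needs no channel. So assume $H\ge\Gamma(0,0)$. Choose $\varepsilon>0$ such that lowering each argument of $\Gamma$ by at most $4\varepsilon$ lowers its value by less than $H^\star-H$. Then
\begin{equation}\label{eq:notboth}
\max\{\rho_1(g),\rho_2(g)\}>4\varepsilon\qquad\text{for all }g\in\Omega .
\end{equation}
Choose $u\in(0,\tau/3]$ such that $\|g_k\|\le3u$ implies $C(g_k)\le\varepsilon$. Also choose finite sets $\mathcal Q_k'\subset\mathcal Q_k$ with
\[
\max_{Q\in\mathcal Q_k'}C(g_k,Q)\ge C(g_k)-\varepsilon\qquad\text{for all }g_k .
\]
These exist by \eqref{eq:scale} and compactness: for fixed $\beta\in(0,1)$, the open sets $\{Q:(1-\beta)Q\prec Q'\}$ with $Q'\in\mathcal Q_k$ cover $\mathcal Q_k$.

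\emph{Step 1: Estimation.} In one silent slot, each terminal obtains private randomness from its receiver noise. Then both send pilots as in Lemma \ref{lem:code}, and the receiver of link $k$ forms $\hat g_k$. The function $C(g_k,Q)$ is the sum of $\log(1+\sigma^2)$ over the singular values $\sigma$ of $g_kQ^{1/2}$, so it is Lipschitz in $g_k$, uniformly in $Q\in\mathcal Q_k$. Hence, with probability tending to one uniformly in $g$,
\begin{equation}\label{eq:est}
\|\hat g_k-g_k\|\le u,\qquad|C(\hat g_k,Q)-C(g_k,Q)|\le\varepsilon/2\qquad(Q\in\mathcal Q_k,\ k=1,2).
\end{equation}
In what follows, assume \eqref{eq:est} and $g\in\Omega$.

The receiver calls link $k$ \emph{weak} if $\|\hat g_k\|\le2u$. A weak link has $\|g_k\|\le3u$, and any other link has $\|g_k\|\ge u$. By \eqref{eq:notboth}, at most one link is weak.

\emph{Step 2: Reports.} The receiver of a weak link prepares the report ``weak''. Otherwise its report is a pair $(\hat Q_k,R_k)$. Here $\hat Q_k$ maximizes $C(\hat g_k,\cdot)$ on $\mathcal Q_k'$, and $R_k$ is the largest integer multiple of $\varepsilon$ not exceeding $\min\{(C(\hat g_k,\hat Q_k)-\varepsilon/2)^+,H^\star\}$. Then
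\begin{equation}\label{eq:report}
C(g_k,\hat Q_k)\ge R_k\ge\min\{C(g_k),H^\star\}-3\varepsilon .
\end{equation}
There are finitely many possible reports. Each terminal sends its report with a code of length $\lceil\sqrt m\rceil$ from Lemma \ref{lem:code}, for $Q=(P/M)\mathbf I$ and $R=\log(1+Pu^2/M)$. This code is uniformly reliable on links that are not weak.

\emph{Step 3: Choice of a mode.} A mode assigns a covariance $\hat Q_k$ and a rate $R_k$ to each link.
\begin{itemize}
\item If neither link is weak, the mode consists of the two reports.
\item If link $2$ is weak, the mode has $\hat Q_k=Q_k$, $R_2=0$ and $R_1=\inf\{\rho_1(g'):g'\in\Omega,\ \|g_2'\|\le3u\}$.
\item If link $1$ is weak, the mode is defined symmetrically.
\end{itemize}
A terminal whose incoming link is weak knows the mode from this fact alone, and it ignores the report sent to it. A terminal whose incoming link is not weak decodes the other report and so knows both. Thus the terminals select the same mode with probability tending to one, uniformly on $\Omega$.

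Let $R_k'=(R_k-\varepsilon)^+$. We claim that the selected mode satisfies
\begin{equation}\label{eq:mode}
C(g_k,\hat Q_k)\ge R_k\quad(k=1,2),\qquad\Gamma(R_1',R_2')>H .
\end{equation}
Suppose that neither link is weak. Since $\Gamma(C(g_1),C(g_2))\ge H^\star$ and $\Gamma$ is at least the sum of its arguments, capping both arguments at $H^\star$ keeps the value at least $H^\star$. So \eqref{eq:mode} follows from \eqref{eq:report} and the choice of $\varepsilon$. If link $2$ is weak, then $\|g_2\|\le3u\le\tau$, and so $C(g_1,Q_1)=\rho_1(g)\ge R_1$. Every $g'$ in the infimum has $\Gamma(\rho_1(g'),\varepsilon)\ge H^\star$. By continuity $\Gamma(R_1,\varepsilon)\ge H^\star$, and \eqref{eq:mode} follows again. The third case is symmetric.

\emph{Step 4: Generation.} There are finitely many modes with $\Gamma(R_1',R_2')>H$, and they do not depend on $m$. A terminal that has not arrived at such a mode stays silent and outputs a constant. For each such mode, fix the protocol of Lemma \ref{lem:noiseless} for $(R_1',R_2',H)$. Let $r$ bound their numbers of rounds.

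Fix an integer $b\ge1$ and put $m=\lfloor n/(b+r)\rfloor$. Steps 1 and 2 take $O(\sqrt m)\le m$ slots. They are followed by $b+r-1$ frames of length $m$. The terminals run the noiseless protocol independently on $b$ disjoint blocks of $m$ source samples, and round $j$ of block $\ell$ is sent in frame $\ell+j-1$. This schedule is causal, and a frame contains at most one message for each round index. So in each frame link $k$ carries one of at most $e^{mR_k'}$ messages. If $R_k'>0$, it uses the code of Lemma \ref{lem:code} for $(\hat Q_k,R_k,R_k')$; otherwise it is silent. Every segment of the protocol meets the power constraint.

The mode depends only on the noise in the pilot and report slots. It is therefore independent of the source, the private randomness and the later noise. By \eqref{eq:mode} and a union bound over the frames, the run agrees with the noiseless run with probability tending to one, uniformly on $\Omega$.

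Let $K$ and $L$ collect the outputs of the $b$ blocks. In every mode $|\mathcal K|=\lceil e^{mH}\rceil^b$. Hence
\[
\sup_{g\in\Omega}\Delta_g\to0,\qquad\tfrac1n\log|\mathcal K|\to\frac{bH}{b+r}.
\]
We have $\PP_g[K\ne L]\le\Delta_g$. Coupling $K$ with a uniform variable and applying Fano's inequality gives $H_g(K)\ge(1-\Delta_g)\log|\mathcal K|-\log2$. Letting $b\to\infty$ and $H\uparrow H^\star$, and taking the supremum over $\tau,Q_1,Q_2$, proves the direct part for $N_2\ge1$.

If $N_2=0$, then $\rho_1(g)=C(g_1,Q_1)$ and $\rho_2=0$. Omit Steps 1--3 and use the single mode with covariance $Q_1$, $R_1=\inf_\Omega\rho_1$ and $R_2=0$. By continuity $\Gamma(R_1,0)\ge H^\star$, so \eqref{eq:mode} holds. For $H<\min\{H^\star,H(X)\}$, Lemma \ref{lem:noiseless} needs no private randomness, and Step 4 applies. Theorem \ref{thm:cap} is proved.

\section{Proof of Theorem \ref{thm:strong}}\label{sec4}
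Write $\Gamma_g=\Gamma(C(g_1),C(g_2))$. Call $s\in\mathcal K$ \emph{light} if $\PP_g[K=s]\le e^{-n(\Gamma_g+\delta/2)}$. At most $e^{n(\Gamma_g+\delta/2)}$ symbols are not light. Let $\mathcal E$ be the event that $K=L$ and $K$ is light. If $\log|\mathcal K|\ge n(\Gamma_g+\delta)$, then
\[
1-\Delta_g=\sum_{s\in\mathcal K}\min\Big\{\PP_g[K=L=s],\frac1{|\mathcal K|}\Big\}\le\PP_g[\mathcal E]+e^{-n\delta/2}.
\]
Suppose that $\PP_g[\mathcal E]\ge e^{-n\kappa}$. Conditioned on $\mathcal E$, we have $K=L$, and each value of $K$ has probability at most $e^{-n(\Gamma_g+\delta/2-\kappa)}$. Lemma \ref{lem:state} and the uniform continuity of $\Gamma$ give
\[
\Gamma_g+\delta/2-\kappa\le\tfrac1n\tH(K)\le\Gamma_g+\omega(\kappa).
\]
This is false for a sufficiently small $\kappa\in(0,\delta/2]$ that depends only on $\delta$, $P_{XY}$ and the numbers of antennas. For that $\kappa$ we obtain $\Delta_g\ge1-2e^{-n\kappa}$. The outage statement follows because $\PP[\Gamma_G<\bar C+\delta]>\eta$.

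Case 1 is Remark \ref{rem:siso}. For case 2, note that $C^\star\le\bar C$ always holds. Given $0\le\eta'<\eta$, choose $\tau>0$ with $\PP[\min_k\|G_k\|\le\tau]\le\eta-\eta'$. Outside this event $\rho_k(G)=C(G_k)$ for both $k$, so $C^\star\ge q_{\eta'}(\Gamma_G)$. Thus $C^\star=\bar C$ at every $\eta>0$ at which the monotone function $\eta\mapsto q_\eta(\Gamma_G)$ is continuous. This proves Theorem \ref{thm:strong}.

\section{Proof of Theorem \ref{thm:rounds}}\label{sec5}
For this source, making $X$ and $Y$ conditionally independent means revealing that one of them is zero. The scheme and the concave potential below come from the study of the AND function by Ma and Ishwar \cite{MI} and by Braverman, Garg, Pankratov and Weinstein \cite{BGPW}. Such potentials were brought to key generation in \cite{LCV}. We verify what we need directly. Put
\[
h(s)=(1+s)\log(1+s)-s\log s,\qquad F(s)=\int_0^1h(sv)\,dv .
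\]
Then $h(1)=2\log2$ and $F(1)=2\log2-\frac12$. Also $H(X|Y)=H(Y|X)=\frac23\log2$ and $I(X;Y)=\log3-\frac43\log2$.

\emph{The value of $S$.} A terminal holding $0$ draws a private number uniformly from $(0,1)$. A terminal holding $1$ takes the number $0$. Fix an integer $\ell$. For $j=\ell,\ell-1,\dots,1$, first $A$ and then $B$ announces whether its number exceeds $(j-1)/\ell$. They stop at the first positive answer, which occurs almost surely. One of $X,Y$ is then known, so $I(X;Y|\Pi)=0$.

The transcript in which $A$ stops at step $j$ occurs together with $(0,0)$ and $(0,1)$ with probabilities $j/(3\ell^2)$ and $1/(3\ell)$. If $B$ stops, $Y$ is known. Hence, as $\ell\to\infty$,
\[
H(Y|X,\Pi)=\frac1{3\ell}\sum_{j=1}^\ell h(j/\ell)\to\tfrac13F(1)=H(Y|X)-\tfrac16 .
\]
The same holds for $H(X|Y,\Pi)$, with $h((j-1)/\ell)$ in the sum. Both costs tend to $\frac16$, and continuity gives $S(\frac16,\frac16)=I(X;Y)$.

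\emph{Finitely many rounds.} For nonnegative weights $(a,b,c)$ on $(0,0),(0,1),(1,0)$, define
\[
W(a,b,c)=(b-c)\,h(a/b)+2c\,F(a/b)\qquad(b\ge c,\ b>0).
\]
Extend $W$ by symmetry in $b,c$ and by $W(a,0,0)=0$. It is continuous and homogeneous of degree one.

Fix $s>0$ and let $\chi(t)=W(s,1,t)$. On $[0,1]$, $\chi$ is affine with slope $2F(s)-h(s)$. For $t\ge1$ and $v=s/t$, we have $\chi(t)=(t-1)h(v)+2F(v)$. Using $vF'(v)=h(v)-F(v)$, we find
\[
\chi'(t)=h(v)-\frac{t-1}t\,vh'(v)-\frac{2(h(v)-F(v))}t,\qquad
\chi''(t)=\frac{t-1}{t^2}\,v^2h''(v).
\]
The slopes agree at $t=1$, and $h''<0$. So $\chi$ is concave, and strictly concave on $[1,\infty)$. By homogeneity and continuity, $(\lambda,\mu)\mapsto W(\lambda a,\lambda b,\mu c)$ is concave on $[0,\infty)^2$ for all weights.

Take a scheme with finite alphabets. Give each partial transcript the weights with which it occurs together with the three source values. A message of $A$ splits $(a,b,c)$ into the triples $(\lambda_ua,\lambda_ub,\mu_uc)$, where $\sum_u\lambda_u=\sum_u\mu_u=1$. By concavity and homogeneity, this does not increase the sum of $W$.

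At weights proportional to $(1,1,1)$, the sum decreases strictly unless $\lambda_u=\mu_u$ for all $u$. Indeed, for $s=1$ the tangent of $\chi$ at $t=1$ gives
\[
W(\lambda,\lambda,\mu)\le\lambda h(1)+\mu\,(2F(1)-h(1)).
\]
This is strict when $\mu>\lambda$, including $\lambda=0$, because $2F(1)-h(1)>0$. The same statements hold for messages of $B$ by symmetry.

Suppose now that $I(X;Y|\Pi)=0$. Then each complete transcript has $bc=0$, so the final sum of $W$ equals $H(X|Y,\Pi)+H(Y|X,\Pi)$. Some message must change the posterior, and an earliest such message is sent at weights proportional to $(1,1,1)$. Therefore
\[
H(X|Y,\Pi)+H(Y|X,\Pi)<W(\tfrac13,\tfrac13,\tfrac13)=H(X|Y)+H(Y|X)-\tfrac13 .
\]
This says that $I(\Pi;X|Y)+I(\Pi;Y|X)>\frac13$. Since the maximum defining $S_r$ is attained, $S_r(\frac16,\frac16)<I(X;Y)$. The statement about the capacity follows from Remark \ref{rem:siso}. This proves Theorem \ref{thm:rounds}.

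\section{Conclusion}\label{sec6}
We determined the outage CR capacity of a finite correlated source with full-duplex interaction over two multiple-antenna slow fading links with independent Gaussian noise. The result holds for every state distribution and every outage level, and it contains the one-way formula \eqref{eq:old}. The exponential strong converse for uniform CR meets the capacity in the two cases listed in Theorem \ref{thm:strong}; outside them we have not determined the strong converse threshold. Our converse uses the independence of the two noise sequences. Correlated receiver noise and networks with more than two terminals are natural next questions.

\end{document}
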